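\documentclass[authoryear,preprint,3p]{elsarticle}
\usepackage{amssymb,amsmath,enumitem}

\newcommand*{\rmd}{\mathrm{d}}
\newcommand*{\reals}{\mathbb{R}}
\newcommand*{\E}{\mathbf{E}}
\newcommand*{\F}{\mathcal{F}}
\newcommand*{\Hnull}{\mathcal{H}_0}
\newcommand*{\Hil}{\mathbb{H}}
\newcommand*{\Ent}{\mathsf{H}}
\newcommand*{\ind}[1]{\mathbf{1}\{#1\}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\grad}{grad}

\newdefinition{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proofof}[1]{\par\medskip\noindent\textbf{Proof (#1).} }{\hfill$\square$\par\medskip}

\begin{document}
\begin{frontmatter}
\title{The Regret of Conformal Martingales for Group Invariance at Arbitrary Stopping Times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
We remove the assumption that ranks and orbits are independent from the log-optimality theorem for conformal martingales.
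For permutations and rotations, and smooth alternatives, the regret against all e-processes is controlled by the entropy of the order of magnitude of the stopping time, with an explicit and sharp constant $\kappa\le 1$.
For permutations, we also show that the conformal test needs on average only a bounded number of observations more than any other anytime-valid test.
\end{abstract}
\end{frontmatter}

\section{Introduction}

Let $X_1,X_2,\dots$ be observations in a space $\mathcal X$ that arrive one at a time, and let a compact group $G_n$ act on $X^n=(X_1,\dots,X_n)$. We consider the null hypothesis
\begin{equation}\label{eq:null}
\Hnull:\quad\text{for every } n, \text{ the distribution of } X^n \text{ is invariant under } G_n.
\end{equation}
Permutations give exchangeability, separate permutations of several data streams give a test of independence, and the orthogonal groups give sphericity. \citet{LPO} convert the data into orbit ranks, which are independent and uniform under every element of $\Hnull$. Against an alternative $P$, they monitor the likelihood ratio $M_n$ of these ranks, a conformal martingale in the sense of \citet{VGS}.

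Their Theorem~2 says that, at each stopping time $\tau$ of the rank filtration, no test martingale of the full data has a larger expected logarithm than $M$. Besides regularity conditions, it requires that the ranks be independent of the orbit of the data under $P$. This requirement fails for every smooth alternative outside $\Hnull$ (Proposition~\ref{prop:lambda}). The class of competitors is also small: for exchangeability, full-data test martingales are trivial \citep{Vovk21,RRLK}. We therefore drop the independence assumption and admit all e-processes as competitors. Let $\Delta_\tau$ be the largest amount by which one of them beats $M$ in expected logarithm at time $\tau$.

Our main result concerns permutations of one or several streams against smooth Markov chains of any order, and rotations against smooth i.i.d.\ alternatives. Write $\Ent$ for Shannon entropy. For every $\varepsilon>0$ we show that, simultaneously for all $\tau$,
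\[
\Delta_\tau\le(\kappa+\varepsilon)\,\Ent(\lfloor\log_2\tau\rfloor)+C_\varepsilon,
\qquad\text{and that}\qquad
\sup_{\tau\le N}\Delta_\tau=(\kappa+o(1))\ln\ln N .
\]
Here $\kappa=\min\{1,\|\Sigma-J^{-1}\|\}$, where $\Sigma$ is the asymptotic covariance of the orbit and $J$ is a Fisher information. The regret thus stays bounded when the order of magnitude of $\tau$ is known in advance. In the worst case it grows like $\ln\ln N$, with a coefficient that never exceeds one, however strongly ranks and orbit depend on each other.

Other optimality results in this area make different comparisons. \citet{Vovk24} proves that $M_n$ is the best conformal martingale for a given conformity measure, and \citet{BR} study change detection. \citet{POLHG} prove that likelihood ratios of maximal invariants are optimal in the worst case over a group of alternatives, whereas our competitors are tailored to $P$. At a fixed sample size, \citet{Koning} identifies the log-optimal e-variable for invariance under one compact group, and \citet{HG} expand the optimal growth for exponential-family nulls. Closest to our result is that of \citet{Corenflos}. He shows, in the Gaussian location model, that full-data e-processes can be forced to lose a multiple of $\ln\ln N$ to the invariant likelihood ratio. We ask how much they can gain on it, also when the null is infinite-dimensional. Our lower bound, like his, stops at the first large excursion on a geometric grid.

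Section~\ref{sec:setup} recalls the construction and defines the regret. Section~\ref{sec:bounds} bounds the regret for an arbitrary sequential group action. Section~\ref{sec:opt} contains the main theorem and the result on expected sample size. Section~\ref{sec:appl} computes $\kappa$ in examples, and Section~\ref{sec:disc} discusses limitations. The proofs are collected in \ref{app:proofs}.

\section{Sequential group actions and conformal martingales}\label{sec:setup}

We assume that the action is sequential \citep[Definition~1]{LPO}: $G_n$ is embedded in $G_{n+1}$ as the subgroup that leaves the last coordinate unchanged, and the embedding preserves its action on the first $n$ coordinates. Let $\mu_n$ be the Haar probability measure on $G_n$, and let $\gamma_n=\gamma_n(X^n)$ be a measurable representative of the orbit $G_nX^n$. For a conformity score $\alpha_n(X^n)=A_n(X_n,\gamma_n)$, the smoothed orbit rank is
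\[
R_n=\mu_n\{g:\alpha_n(gX^n)<\alpha_n(X^n)\}+\theta_n\,\mu_n\{g:\alpha_n(gX^n)=\alpha_n(X^n)\}.
\]
The $\theta_n$ are i.i.d.\ uniform and independent of the data, and all distributions below are understood to include them. By \citet[Theorem~1]{LPO},
\begin{equation}\label{eq:pivot}
R^n\text{ is uniformly distributed and independent of }\gamma_n\text{ under every }Q\in\Hnull .
\end{equation}
Put $\F_n=\sigma(R^n)$. The conformal martingale $M_n$ for the alternative $P$ is the $P$-density of $R^n$, evaluated at $R^n$.

Two actions will be studied in detail, both with the observation itself as score. In the \emph{permutation case}, $\mathcal X=[0,1]^K$ and $G_n$ permutes each of the $K$ streams $(X_{1k},\dots,X_{nk})$ separately. Here $R_n$ is the vector of the $K$ smoothed sequential ranks. For continuous data, $\F_n$ records the ordering of each stream, together with independent noise. In the \emph{orthogonal case}, $\mathcal X=\reals$ and $G_n=\mathrm O(n)$, and $\F_n$ records $X^n/|X^n|$, together with independent noise. By the theorems of de Finetti and Schoenberg \citep[Chapter~1]{Kallenberg}, every element of $\Hnull$ is a mixture of laws with independent i.i.d.\ streams in the first case, and of i.i.d.\ $N(0,\sigma^2)$ laws in the second. In particular, \eqref{eq:pivot} carries over from one stream to $K$ streams.

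Unless stated otherwise, a stopping time is a $P$-almost surely finite stopping time $\tau\ge1$ of $(\F_n)$. An \emph{e-process} is a nonnegative process $(E_n)$, adapted to the full filtration $\sigma(X^n,\theta^n)$, such that $\E_Q[E_T\ind{T<\infty}]\le1$ for all $Q\in\Hnull$ and all stopping times $T$ of that filtration. Every full-data test martingale is an e-process. So is $M_\tau\ind{\tau\le n}$.

\begin{definition}[Regret]
The regret of $M$ at the stopping time $\tau$ is
\[
\Delta_\tau=\sup_E\ \E_P[\ln(E_\tau/M_\tau)]\ \ge 0,
\]
where $E$ ranges over all e-processes for which the expectation exists.
\end{definition}

The competitor may thus be chosen with knowledge of both $P$ and $\tau$.

\section{Bounding the regret without independence}\label{sec:bounds}

Let $Q\in\Hnull$ be such that the likelihood ratio $L_n^Q=\frac{\rmd P}{\rmd Q}(X^n)$ exists for each $n$. Then $M_n=\E_Q[L_n^Q\mid\F_n]$, and
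\[
D_n(Q)=\E_P[\ln(L_n^Q/M_n)\mid\F_n]\ge0
\]
is the Kullback--Leibler divergence between the conditional laws of the data given the ranks. The next proposition holds for every sequential action. It allows the reference distribution $Q$ to be selected after looking at the ranks.

\begin{proposition}\label{prop:general}
Let $\tau$ be a stopping time.
\begin{enumerate}[label=(\roman*)]
\item If $Q_1,Q_2,\ldots\in\Hnull$ are as above and $\hat\jmath$ is an $\F_\tau$-measurable index, then
\[
\Delta_\tau\le\Ent(\hat\jmath)+\E_P[D_\tau(Q_{\hat\jmath})].
\]
\item Let $B_n\in\sigma(\gamma_n)$ for each $n$, and let $q>0$ satisfy $\sum_nP(\tau=n)Q(B_n)\le q$ for all $Q\in\Hnull$. Then, with $B_\tau=\bigcup_n(\{\tau=n\}\cap B_n)$,
\[
\Delta_\tau\ge P(B_\tau)\ln(1/q)-\ln2 .
\]
\end{enumerate}
\end{proposition}

\citet{LPO}, building on \citet{KG}, use their independence assumption to write $M_n=L_n^{Q^*}$ for a null distribution $Q^*$. Whenever such a representation holds, $D_n(Q^*)=0$, and part~(i) gives their conclusion against all e-processes: $\Delta_\tau=0$.

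In general, $D_n(Q)$ has to be estimated. We do so with a logarithmic Sobolev inequality for the part of the data that the ranks discard. Let $\chi_u(t)=\ind{t<u}-u$, viewed as an element of $L^2[0,1]$, and write $\partial_{ik}=\partial/\partial x_{ik}$.

\begin{proposition}\label{prop:lsi}
Suppose that $\ln L_n^Q$ is continuously differentiable.
\begin{enumerate}[label=(\roman*)]
\item In the permutation case, let the streams be independent under $Q$, the $k$th being i.i.d.\ with a continuous density $0<q_k\le2$. Then
\[
D_n(Q)\le\frac2n\,\E_P\bigg[\sum_{k=1}^K\Big\|\sum_{i=1}^n\chi_{X_{ik}}\frac{\partial_{ik}\ln L_n^Q}{q_k(X_{ik})}\Big\|^2\ \bigg|\ \F_n\bigg].
\]
\item In the orthogonal case, let $Q$ be i.i.d.\ $N(0,\sigma^2)$. Then
\[
D_n(Q)\le\frac{\sigma^2}2\,\E_P\bigg[\frac{(X^n\cdot\grad\ln L_n^Q)^2}{|X^n|^2}\ \bigg|\ \F_n\bigg].
\]
\end{enumerate}
\end{proposition}

\section{Optimality}\label{sec:opt}

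We now introduce a class of alternatives on which the two bounds of Proposition~\ref{prop:general} can be made to meet.

\begin{definition}[Smooth alternatives]\label{def:smooth}
In the permutation case, $P$ is smooth if it is a stationary Markov chain of some order $r\ge1$ with uniform one-dimensional marginals and transition density $e^{\psi(x_1,\dots,x_{r+1})}$, where $\psi\in C^3(\mathcal X^{r+1})$.

In the orthogonal case, $P$ is smooth if it is i.i.d.\ with density $e^\psi$, where $\psi\in C^3(\reals)$, both $\psi''(x)$ and $x\psi'''(x)$ are bounded, $\E_PX_1^2=1$, and $X_1$ has a finite moment of some order greater than four.
\end{definition}

Uniform marginals and a unit second moment are normalizations. They are achieved by increasing transformations of the streams and by rescaling, which change neither the ranks nor the regret. The permutation case includes i.i.d.\ vectors with dependent components.

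Next we define the constant. In the permutation case, let $\Hil$ be the Hilbert space of tuples $h=(h_1,\dots,h_K)$ of mean-zero functions in $L^2[0,1]$. For $x\in\mathcal X$, write $h(x)$ for the sum over $k$ of $h_k$ evaluated at the $k$th component of $x$, and put
\[
\nabla_h=\sum_{i,k}\Big(\int_0^{x_{ik}}h_k\Big)\partial_{ik},
\qquad
s_h(x_1,\dots,x_{r+1})=h(x_{r+1})+\nabla_h\psi(x_1,\dots,x_{r+1}).
\]
Thus $s_h$ is the score for a rank-preserving change of the marginal densities in the direction $h$. Define self-adjoint operators on $\Hil$ by
\begin{equation}\label{eq:SJ}
\langle h,\Sigma h\rangle=\lim_{n\to\infty}\frac1n\Var_P\sum_{i\le n}h(X_i),
\qquad
\langle h,Jh\rangle=\E_P[s_h(X^{r+1})^2].
\end{equation}
In the orthogonal case the rank-preserving changes are rescalings, and we use the numbers
\begin{equation}\label{eq:SJo}
\Sigma=\tfrac12\Var_P(X_1^2),\qquad J=\tfrac12\E_P[(1+X_1\psi'(X_1))^2].
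\end{equation}

\begin{proposition}\label{prop:lambda}
For smooth $P$, the operators $\Sigma$, $J$ and $J^{-1}$ are bounded, and $\Sigma-J^{-1}$ is positive semidefinite. Let $\lambda=\|\Sigma-J^{-1}\|$ be its operator norm. The following are equivalent: (a)~$\lambda=0$; (b)~$P\in\Hnull$; (c)~$R^n$ and $\gamma_n$ are independent under $P$ for every $n$.
\end{proposition}

So $\lambda$ measures how far the independence assumption is from holding. For a stopping time $\tau$, let $H_\tau=\Ent(\lfloor\log_2\tau\rfloor)$, in nats.

\begin{theorem}\label{thm:main}
Let $P$ be smooth and let $\kappa=\min\{1,\lambda\}$. For every $\varepsilon>0$ there is a constant $C=C(P,\varepsilon)$ such that every stopping time $\tau$ satisfies
\begin{equation}\label{eq:upper}
\Delta_\tau\le(\kappa+\varepsilon)H_\tau+C .
\end{equation}
Moreover, $\kappa$ cannot be replaced by a smaller number, because
\begin{equation}\label{eq:lil}
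\lim_{N\to\infty}\ \frac{\sup_{\tau\le N}\Delta_\tau}{\ln\ln N}=\kappa .
\end{equation}
\end{theorem}

At deterministic times $H_\tau=0$, so the regret is bounded. For unbounded $\tau$, Gibbs' inequality with weights proportional to $(1+j)^{-1-\varepsilon}$ shows that \eqref{eq:upper} also holds with $\E_P\ln(1+\log_2\tau)$ in place of $H_\tau$.

The minimum in $\kappa$ has the following explanation. The ranks reveal a part of the standardized fluctuation of the orbit, and this part has covariance $\Sigma-J^{-1}$. A stopping rule can wait until it reaches the size $\sqrt{2\lambda\ln\ln N}$. The orbit then holds $\lambda\ln\ln N$ nats of evidence against the null distribution closest to $P$, and $M$ ignores this evidence. The same orbit is, however, typical of another null distribution. Naming that distribution costs about $\ln\ln N$ nats, as in the mixtures of \citet{Robbins}. A valid competitor can collect only the smaller of the two amounts.

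The stopping time of the test itself is $\tau_\alpha=\inf\{n:M_n\ge1/\alpha\}$. For it, no iterated logarithm appears.

\begin{theorem}\label{thm:size}
In the permutation case, let $P\notin\Hnull$ be smooth and let $\rho=\E_P\psi(X^{r+1})>0$. There is a constant $C=C(P)$ such that, for all $\alpha\in(0,1)$,
\[
\Delta_{\tau_\alpha}\le C\qquad\text{and}\qquad \E_P\tau_\alpha\le\rho^{-1}\ln(1/\alpha)+C .
\]
Moreover, any stopping time $T$ of the full filtration with $\sup_{Q\in\Hnull}Q(T<\infty)\le\alpha$ satisfies $\E_PT\ge\rho^{-1}\ln(1/\alpha)-C$.
\end{theorem}

The last statement is Wald's classical bound. Stopping times of rank likelihood ratios were studied for two-sample Lehmann alternatives, where the likelihood has a closed form, by \citet{Lai} and \citet{Woodroofe}.

\section{Applications}\label{sec:appl}

\subsection{Exchangeability and independence}

For $K=1$, \eqref{eq:null} is exchangeability. Consider the random walk $X_{i+1}=X_i+\xi_i \bmod 1$, whose steps have an even, positive, $1$-periodic density $w\in C^3$. Let $w_m=\int_0^1\cos(2\pi mu)w(u)\,\rmd u$. The Fourier basis diagonalizes both operators in \eqref{eq:SJ}, and one finds
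\[
\lambda=\sup_{m\ge1}\bigg\{\frac{1+w_m}{1-w_m}-\Big(1-2w_m+\int_0^1\frac{\sin^2(\pi mu)}{\pi^2m^2}\,\frac{w'(u)^2}{w(u)}\,\rmd u\Big)^{-1}\bigg\}.
\]

For $K=2$ and i.i.d.\ pairs we are in the setting of the independence test of \citet{HL}. Both theorems apply to every nonconstant copula density that is positive and $C^3$ on the closed square. In particular, the rank likelihood ratio rejects, on average, within a bounded number of observations of the best test that knows the two marginals.

\subsection{The orthogonal group}

If $P$ is i.i.d.\ normal with effect size $\delta$, then $M$ is the martingale of the sequential t-test. Formula \eqref{eq:SJo} gives $\Sigma=(1+2\delta^2)/(1+\delta^2)^2$ and $J=1+\delta^2/2$, so that
\[
\kappa=\frac{\delta^2}{(1+\delta^2)^2(2+\delta^2)}<0.1 .
\]
If $P$ is i.i.d.\ Student with $\nu>4$ degrees of freedom, then $\Sigma=(\nu-1)/(\nu-4)$ and $J=\nu/(\nu+3)$, so that
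\[
\kappa=\min\Big\{1,\frac{12}{\nu(\nu-4)}\Big\}.
\]
Both regimes of Theorem~\ref{thm:main} therefore occur, with the transition at $\nu=6$.

\section{Discussion}\label{sec:disc}

We have determined what dependence between ranks and orbits costs at data-dependent times. Two limitations deserve mention.

\subsection{Other groups and rough alternatives}
Proposition~\ref{prop:general} applies to all sequential actions, but the sharp constant is proved only under Definition~\ref{def:smooth}. That definition excludes discrete data and copula densities that are unbounded, such as Gaussian ones. We make no claim about the rate in those cases.

\subsection{Knowledge of the alternative}
Like the theorem of \citet{LPO}, our results concern the martingale built from the true distribution of the ranks. This martingale does not depend on the marginals, or on the scale, although its competitors may. If one averages the martingales of countably many alternatives, \eqref{eq:upper} continues to hold for each smooth member, with $C$ increased by minus the logarithm of its weight.

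\appendix
\section{Proofs}\label{app:proofs}

Expectations without a subscript are under $P$. The constants $c,C>0$ may change from line to line. They may depend on $P$ and on auxiliary quantities that have been fixed, but not on $n$, $N$, $\tau$ or $\alpha$.

\subsection{Proof of Proposition~\ref{prop:general}}

\begin{proofof}{Proposition~\ref{prop:general}}
(i) Assume that the right-hand side is finite. Put $w_j=P(\hat\jmath=j)$ and $L=L_\tau^{Q_{\hat\jmath}}$. For an e-process $E$, a change of measure on each event $\{\tau=n\}$ gives
\[
\E[w_{\hat\jmath}E_\tau/L]\le\sum_jw_j\,\E[E_\tau/L_\tau^{Q_j}]\le\sum_jw_j\,\E_{Q_j}[E_\tau\ind{\tau<\infty}]\le1 .
\]
Now write $\ln(E_\tau/M_\tau)=\ln(w_{\hat\jmath}E_\tau/L)-\ln w_{\hat\jmath}+\ln(L/M_\tau)$. The first term has nonpositive mean by Jensen's inequality, and the second has mean $\Ent(\hat\jmath)$. The negative part of the third is integrable, because $\E[M_n/L_n^{Q_j}\mid\F_n]\le1$. Its mean is $\E D_\tau(Q_{\hat\jmath})$, because $\{\tau=n,\hat\jmath=j\}\in\F_n$.

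(ii) By \eqref{eq:pivot}, $\E_Q[M_n\ind{\tau=n}\mathbf 1_{B_n}]=P(\tau=n)Q(B_n)$ for all $Q\in\Hnull$. Hence the nondecreasing process
\[
E_n=\tfrac12M_\tau(1+q^{-1}\mathbf 1_{B_\tau})\ind{\tau\le n}
\]
has a limit whose $Q$-mean is at most one, and so it is an e-process. It satisfies $\E\ln(E_\tau/M_\tau)=P(B_\tau)\ln(1+1/q)-\ln2$.
\end{proofof}

\subsection{Proof of Proposition~\ref{prop:lsi}}

We use the following inequality \citep{BE,BL}. Let $\nu$ be a probability measure with density $e^{-V}$ on an open convex subset of $\reals^m$, where the Hessian of $V$ is at least the identity. If $u$ is $C^1$ and $\int e^u\rmd\nu=1$, then
\begin{equation}\label{eq:BE}
\int ue^u\,\rmd\nu\le\frac12\int|\grad u|^2e^u\,\rmd\nu .
\end{equation}

\begin{proofof}{Proposition~\ref{prop:lsi}}
In both parts we condition on $\F_n$ and take $u=\ln(L_n^Q/M_n)$.

(ii) Under $Q$, the variable $|X^n|/\sigma$ is independent of $\F_n$ and has density proportional to $z^{n-1}e^{-z^2/2}$ on $(0,\infty)$. For this density, \eqref{eq:BE} is the claim.

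(i) First let $K=1$ and $q_1=1$. Given the ordering, the data are determined by the lengths $d_0,\dots,d_n$ of the gaps into which they divide $[0,1]$. Under $Q$ we may write $d_j=z_j^2/|z|^2$, where $z_0,\dots,z_n$ are independent with density $ze^{-z^2/2}$ on $(0,\infty)$. Their joint law satisfies \eqref{eq:BE}. Write each observation as the sum of the gaps to its left. The derivative of $u$ in $d_j$ is then the value on the $j$th gap of the step function $b(t)=\sum_i\ind{t<X_i}\partial_iu$. By the chain rule,
\[
|\grad_zu|^2=\frac4{|z|^2}\int_0^1\Big(b-\int_0^1b\Big)^2=\frac4{|z|^2}\Big\|\sum_i\chi_{X_i}\partial_iu\Big\|^2 .
\]
The variable $|z|^2$ is chi-squared with $2n+2$ degrees of freedom and is independent of the gaps, also after tilting by $e^u$. The mean of its reciprocal is $1/(2n)$. This proves the bound with $1/n$ in place of $2/n$.

For general $K$, use the product of $K$ such laws. For general $q_k$, first transform each stream by its distribution function. This divides $\partial_{ik}u$ by $q_k(X_{ik})$, and it replaces the variance of $b$ under Lebesgue measure by its variance under $q_k$, which is at most twice as large.
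\end{proofof}

\subsection{Notation and standard tools}

In the permutation case put $V_i=(X_i,\dots,X_{i+r})$. In the orthogonal case put $r=0$ and $V_i=X_i$. A function of one observation is regarded as a function of the last entry of $V_i$. Define
\[
T_n(f)=n^{-1/2}\sum_{i\le n-r}\big(f(V_i)-\E f(V_1)\big),\qquad [f,g]=\lim_n\E[T_n(f)T_n(g)].
\]
We call $f$ \emph{regular} if it is bounded (permutation case), or if $f(X_1)$ has a finite moment of some order greater than two (orthogonal case).

In the permutation case the transition density is bounded below, so $(V_i)$ is $\phi$-mixing at a geometric rate. Hence $[\cdot,\cdot]$ is a bounded form on $L^2$ and the central limit theorem holds. Let $f$ be bounded and centered, with values in a separable Hilbert space. Put $\bar X_i=(X_i,\dots,X_{i+r-1})$ and $u(\bar x)=\sum_{l\ge1}\E[f(V_l)\mid\bar X_1=\bar x]$, so that $\|u\|_\infty\le C\|f\|_\infty$. As in \citet{Gordin},
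\begin{equation}\label{eq:gordin}
\sum_{i\le n-r}f(V_i)=\sum_{i\le n-r}m_i+u(\bar X_1)-u(\bar X_{n-r+1}),
\end{equation}
where the $m_i=f(V_i)+u(\bar X_{i+1})-u(\bar X_i)$ are bounded martingale differences. For real $f$ they have variance $[f,f]$.

We use two inequalities for martingales that start at zero and have increments bounded in norm by $b$. In a Hilbert space, the norm reaches $x$ within $n$ steps with probability at most $2\exp(-x^2/(2nb^2))$ \citep[Theorem~3.5]{Pinelis}. A real martingale reaches $x$ while its predictable variation is at most $v$ with probability at most $\exp(-x^2/(2v+2bx))$ \citep{Freedman}. The first inequality and \eqref{eq:gordin} give, in the permutation case,
\begin{equation}\label{eq:azuma}
P\Big(\max_{l\le n}\sqrt l\,\|T_l(f)\|>x\sqrt n\Big)\le C\exp(-cx^2/\|f\|_\infty^2),
\end{equation}
with $c$ and $C$ depending only on $P$. In both cases, $T_n(f)=O(\sqrt{\ln\ln n})$ almost surely for regular $f$.

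For nonnegative random variables $Z_n$ and a number $a\ge0$, we write
\[
Z_n\preceq a
\]
if for every $a'>a$ there is a $C$ such that $\E Z_\tau\le a'H_\tau+C$ for all stopping times $\tau$. The following rules are immediate and are used without comment.
\begin{itemize}
\item Such bounds can be added, and multiplied by positive constants.
\item Replacing $Z_n$ by $\E[Z_n\mid\F_n]$ has no effect. Neither has replacing finitely many $Z_n$ by integrable variables.
\item If $Z_n\preceq a$ and the numbers $c_n\ge0$ tend to zero, then $c_nZ_n\preceq0$.
\item If $|A_n|^2\preceq a$ and $|A_n'|^2\preceq0$, then $|A_n+A_n'|^2\preceq a$.
\end{itemize}

\subsection{Proof of Theorem~\ref{thm:main}}

The theorem rests on two lemmas. We state them, deduce the theorem, and then prove them. The first is a maximal inequality.

\begin{lemma}\label{lem:max}
Let $f=(f^1,\dots,f^d)$ be regular, and let $\Gamma$ be the matrix with entries $[f^i,f^j]$. Then
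\[
|T_n(f)|^2\preceq2\|\Gamma\|\qquad\text{and}\qquad\E\sup_n\big(|T_n(f)|-\tfrac12\ln n\big)_+^2<\infty .
\]
In the permutation case there is also a $C_0=C_0(P)$ such that $\|T_n(f)\|^2\preceq C_0\|f\|_\infty^2$ for every bounded $\Hil$-valued $f$.
\end{lemma}

The second lemma describes the orbit through statistics
\[
W_n=n^{-1/2}\sum_{i\le n}\big(h^1(X_i),\dots,h^d(X_i)\big),
\]
which are functions of $\gamma_n$. In the permutation case, $h^1,\dots,h^d$ will be orthonormal elements of $\Hil$ with $C^1$ components, and $Q_0$ is the i.i.d.\ uniform law. In the orthogonal case, $d=1$, $h^1(x)=(x^2-1)/\sqrt2$, and $Q_0$ is the i.i.d.\ standard normal law.

\begin{lemma}\label{lem:local}
For each $\eta>0$, one can choose $d$ and $h^1,\dots,h^d$ as above so that the following hold.
\begin{enumerate}[label=(\roman*)]
\item There is a regular $\reals^d$-valued $f$ whose matrix $\Gamma$ satisfies $\lambda-\eta\le\|\Gamma\|\le\lambda$, and such that $\sup_\tau\E|W_\tau-T_\tau(f)|^2<\infty$.
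\item There are $\F_n$-measurable $\hat W_n$ with $|\hat W_n|\le\ln n$, $|\hat W_n-W_n|^2\preceq0$, and $\hat W_n-T_n(f)\to0$ almost surely.
\item There are laws $Q_\beta\in\Hnull$, indexed by $\beta$ near $0\in\reals^d$ and equivalent to $Q_0$ on each $\sigma(X^n)$, and variables $Z_n\preceq\eta$, such that for all large $n$ and all $|t|\le2\ln n$,
\[
\ln\frac{\rmd Q_{t/\sqrt n}}{\rmd Q_0}(X^n)\le\tfrac12|W_n|^2+Z_n,
\qquad
D_n(Q_{t/\sqrt n})\le\E\big[C|t-W_n|^2+Z_n\mid\F_n\big].
\]
\end{enumerate}
\end{lemma}

\begin{proofof}{Theorem~\ref{thm:main}}
\emph{Upper bound.} Fix $\eta>0$. Lemma~\ref{lem:max} and Lemma~\ref{lem:local}(i) give $|W_n|^2\preceq2\lambda$. For large $n$, with $j=\lfloor\log_2n\rfloor$, let $z_n\in\mathbb Z^d$ be obtained by rounding $2^{j/2}\hat W_n/\sqrt n$. For the finitely many remaining $n$, let $z_n=0$; for these, $\E D_n(Q_0)\le\E\ln L_n^{Q_0}<\infty$. Put $\beta_n=2^{-j/2}z_n$ and $t_n=\sqrt n\beta_n$. These variables are discrete and $\F_n$-measurable. For large $n$ we have $|t_n-\hat W_n|\le\sqrt d$, and so $|t_n|\le2\ln n$. It follows that $|t_n-W_n|^2\preceq0$ and $|z_n|^2\le|t_n|^2\preceq2\lambda$. By Lemma~\ref{lem:local}(iii),
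\[
D_n(Q_{\beta_n})\preceq\eta .
\]

We apply Proposition~\ref{prop:general}(i) twice. First take the single law $Q_0$. Since
\[
D_n(Q_0)=D_n(Q_{\beta_n})+\E\Big[\ln\frac{\rmd Q_{\beta_n}}{\rmd Q_0}(X^n)\Bigm|\F_n\Big]\preceq\lambda+2\eta,
\]
we get $\Delta_\tau\le(\lambda+3\eta)H_\tau+C$. Next take the random index $\beta_\tau$. Gibbs' inequality, with weights proportional to $e^{-\eta|z|^2}$ on $\mathbb Z^d$, gives
\[
\Ent(\beta_\tau)\le H_\tau+\Ent(z_\tau)\le H_\tau+\eta\,\E|z_\tau|^2+C .
\]
Hence $\Delta_\tau\le(1+(2\lambda+3)\eta)H_\tau+C$. As $\eta$ is arbitrary, \eqref{eq:upper} follows. If $\tau\le N$, then $H_\tau\le\ln(1+\log_2N)$, so the limit superior in \eqref{eq:lil} is at most $\kappa$.

\emph{Lower bound: the stopping time.} Assume $\lambda>0$ and take $0<\eta<\kappa$. Project $f$, $W_n$, $\hat W_n$ and $(h^1,\dots,h^d)$ on a leading unit eigenvector of $\Gamma$, and denote the resulting scalars by $f$, $W_n$, $\hat W_n$ and $h$. Then $v:=[f,f]\ge\lambda-\eta>0$, and in the permutation case $\|h\|=1$.

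We use the almost sure invariance principle of \citet[Theorem~4.1]{PS}. It applies to centered stationary $\phi$-mixing sequences with $\sum_m\phi(m)^{1/2}<\infty$, a moment of order greater than two and positive asymptotic variance. On an enlarged probability space, their partial sums differ from a Brownian motion with that variance by $O(n^{1/2-c})$ almost surely. Together with Lemma~\ref{lem:local}(ii), this gives a standard Brownian motion $\mathcal B$ such that $\hat W_n-\sqrt{v/n}\,\mathcal B(n)\to0$ almost surely.

Put $\Lambda=\ln\ln N$, $b=\lceil\ln N\rceil$ and $a=\sqrt{2(1-\eta)v\Lambda}$. Let $\mathcal N$ be the set of powers of $b$ in $[\sqrt N,N)$. It has $(\ln N)^{1-o(1)}$ elements. Let $\tau$ be the first $n\in\mathcal N$ with $\hat W_n\ge a$, and let $\tau=N$ if there is none. The event
\[
\Omega_N=\big\{|\hat W_n-\sqrt{v/n}\,\mathcal B(n)|\le1\text{ and }\sqrt{v/n}\,|\mathcal B(n/b)|\le1\text{ for all }n\in\mathcal N\big\}
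\]
has probability tending to one. The variables $\sqrt{v/n}\,(\mathcal B(n)-\mathcal B(n/b))$, $n\in\mathcal N$, are independent, and each exceeds $a+2$ with probability $(\ln N)^{-1+\eta+o(1)}$. Therefore $P(\tau\in\mathcal N)\to1$.

The law of $\tau$ is also spread out. For $n\in\mathcal N$,
\[
P(\{\tau=n\}\cap\Omega_N)\le\pi_N:=e^{-(a-1)^2/(2v)}=(\ln N)^{-1+\eta+o(1)} .
\]
Let $\mathcal N'=\{n\in\mathcal N:P(\tau=n)\le2\pi_N\}$. For $n\in\mathcal N\setminus\mathcal N'$, at least half of the mass of $\{\tau=n\}$ lies outside $\Omega_N$. So $P(\tau\in\mathcal N\setminus\mathcal N')\le2P(\Omega_N^c)$, and $P(\tau\in\mathcal N')\to1$.

\emph{Lower bound: the competitor.} For $n\notin\mathcal N'$ let $B_n=\emptyset$. For $n\in\mathcal N'$ let
\[
B_n=\{(1-\eta)a\le W_n\le\Lambda\},
\]
intersected in the permutation case with $\{n^{-1}\sum_{i,k}h_k(X_{ik})^2\le1+\eta\}$. The last average tends to one almost surely under $P$. Since $\tau\ge\sqrt N$, parts (i) and (ii) of Lemma~\ref{lem:local} show that $W_\tau-\hat W_\tau$ is bounded in probability. Moreover, $\max_{n\le N}|W_n|=O(\sqrt\Lambda)$ almost surely. Hence $P(B_\tau)\to1$.

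It remains to bound $\sum_nP(\tau=n)Q(B_n)$. This is linear in $Q$, so we may assume that $Q$ has independent i.i.d.\ streams, or that it is i.i.d.\ $N(0,\sigma^2)$. Suppose first that $\Var_Qh(X_1)>1+2\eta$. In the permutation case this implies $\sum_k\E_Qh_k(X_{1k})^2>1+2\eta$, and Hoeffding's inequality gives $Q(B_n)\le e^{-cn}$. In the orthogonal case it means $\sigma^4>1+2\eta$, whereas $B_n$ forces $|X^n|^2/n\le1+o(1)$. The same bound then follows from the lower tail of the chi-squared distribution.

Suppose now that $\Var_Qh(X_1)\le1+2\eta$. Since $\E_QW_n=\sqrt n\,\E_Qh(X_1)$ and $\sqrt b>2\Lambda$ for large $N$, at most one $n\in\mathcal N$ has $1\le\E_QW_n\le2\Lambda$. It contributes at most $2\pi_N$. For every other $n$, the event $B_n$ implies $|W_n-\E_QW_n|\ge(1-\eta)a-1$. The summands of $W_n$ are uniformly bounded in the permutation case and uniformly subexponential in the orthogonal case, and $n\ge\sqrt N$. Bernstein's inequality therefore gives, uniformly in $Q$,
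\[
Q(B_n)\le(\ln N)^{-v_\eta+o(1)},\qquad v_\eta=\frac{(1-\eta)^3v}{1+2\eta}.
\]
Proposition~\ref{prop:general}(ii) now applies with $q=(\ln N)^{-\min\{1-\eta,v_\eta\}+o(1)}$. It yields $\Delta_\tau\ge(\min\{1-\eta,v_\eta\}-o(1))\Lambda$. Letting $\eta\to0$ completes the proof of \eqref{eq:lil}.
\end{proofof}

\begin{proofof}{Lemma~\ref{lem:max}}
Let $I_j=\{n:2^j\le n<2^{j+1}\}$ and $w_j=P(\tau\in I_j)$. Suppose that $\E\exp(\max_{I_j}Z_n/a)\le C$ for all $j$. By Jensen's inequality, if $H_\tau<\infty$,
\[
\E Z_\tau/a-H_\tau\le\ln\sum_jw_j\,\E\exp\big(\max_{I_j}Z_n/a\big)\le\ln C ,
\]
so $Z_n\preceq a$. This is the entropy bound on selection bias of \citet{RZ}. Combined with \eqref{eq:azuma}, it proves the last assertion.

For the other two, we write $T_n(f)=A_n+A_n'$ on each block $I_j$ in such a way that $\sqrt nA_n$ is a martingale with increments bounded by $C2^{j/3}$, and
\[
\sum_j\E\max_{I_j}|A_n'|^2<\infty .
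\]
In the permutation case we use \eqref{eq:gordin}, so that $A_n'=O(n^{-1/2})$. In the orthogonal case we take $A_n=T_n(f\ind{|f|\le2^{j/3}})$. Doob's inequality then bounds the $j$th term of the series by $C\E[|f|^2\ind{|f|>2^{j/3}}]\le C2^{-cj}$.

Let $v>v'>\|\Gamma\|$, and let $e$ be a unit vector. For large $j$, the predictable variation of $\sqrt n\,e\cdot A_n$ is at most $v'n$ throughout $I_j$. In the orthogonal case this holds surely. In the permutation case it holds outside an event of probability $C\exp(-c2^j)$, by \eqref{eq:azuma} applied to the conditional variance. Split $I_j$ into a bounded number of intervals whose endpoints have ratio at most $1+\delta$, and let $e$ run through a finite $\delta$-net of the unit sphere, with $\delta$ small. Since $2^{j/3}j/2^{j/2}\to0$, Freedman's inequality gives
\[
P\big(\max_{I_j}|A_n|>x\big)\le Ce^{-x^2/(2v)},\qquad0\le x\le j .
\]
By the first paragraph, $\min\{|A_n|,\lfloor\log_2n\rfloor\}^2\preceq2\|\Gamma\|$. Taking $x=j/4$ and using $|A_n|\le C2^j$, we also get
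\[
\sum_j\E\max_{I_j}|A_n|^2\ind{|A_n|>j/4}<\infty .
\]
These two facts prove the first assertion. The second follows from the bound $(|T_n(f)|-\frac12\ln n)_+\le|A_n|\ind{|A_n|>j/4}+|A_n'|$, valid on $I_j$.
\end{proofof}

In both cases of Lemma~\ref{lem:local} we construct a rank statistic $\tilde W_n$ and let $\hat W_n$ be its projection on the ball of radius $\ln n$ about the origin. Then
\begin{equation}\label{eq:clip}
|\hat W_n-W_n|\le|\tilde W_n-W_n|\ind{|W_n|\le\ln n}+4\big(|W_n|-\tfrac12\ln n\big)_+ .
\end{equation}
The square of the last term is $\preceq0$ by Lemma~\ref{lem:max}. Given part~(i), part~(ii) therefore follows once we show that $e_n=\tilde W_n-T_n(f)$ satisfies
\begin{equation}\label{eq:en}
e_n\to0\text{ almost surely}\qquad\text{and}\qquad|e_n|^2\ind{|W_n|\le\ln n}\preceq0 .
\end{equation}

\begin{proofof}{Lemma~\ref{lem:local}, permutation case}
\emph{Step 1: integration by parts.} Let $\ell_n$ be the log-density of $X^n$. The density of $X^r$ is an average of $r$-step transition densities, so it is positive and $C^3$, and $\ell_n=\ell_r+\sum_{i\le n-r}\psi(V_i)$ for $n\ge r$. For $g\in\Hil$ with $C^1$ components, put
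\[
S_n(g)=\nabla_g\ell_n+\sum_{i\le n}g(X_i)=\sum_{i\le n-r}s_g(V_i)+O(1),
\]
where the remainder depends only on $X^r$. The $s_g(V_i)$ are martingale differences. To see this, integrate by parts in the last observation and differentiate $\int e^\psi\rmd x_{r+1}=1$ in the others. In particular, $[s_g,s_{g'}]=\langle g,Jg'\rangle$.

The data with a given ordering of each stream form a polytope. The vector field $\nabla_g$ is tangent to its faces, which lie in the sets $\{x_{ik}=x_{i'k}\}$ and $\{x_{ik}\in\{0,1\}\}$. The divergence theorem therefore gives, for $\Phi\in C^1(\mathcal X^n)$,
\begin{equation}\label{eq:ibp}
\E[\Phi S_n(g)\mid\F_n]=-\E[\nabla_g\Phi\mid\F_n].
\end{equation}
The choice $\Phi=S_n(g)$ shows that
\begin{equation}\label{eq:score}
\E[S_n(g)^2/n\mid\F_n]\le C .
\end{equation}
Thus no stopping rule based on the ranks can make the score large.

For $\varphi\in C^1(\mathcal X^{r+1})$, let $a_\varphi\in\Hil$ have $k$th component $\sum_{i\le r+1}\E[\chi_{X_{ik}}\partial_{ik}\varphi(V_1)]$. Then $\langle a_\varphi,g\rangle=\E\nabla_g\varphi(V_1)$. The components of $a_\varphi$ are $C^1$, because $V_1$ has a continuous density. Take $\Phi=\sqrt nT_n(\varphi)$ in \eqref{eq:ibp}, take expectations, divide by $n$ and let $n\to\infty$. This gives $[\varphi,s_g]=-\langle a_\varphi,g\rangle$. If $\varphi=h\in\Hil$, then $a_h=-h$, because the marginals are uniform. Consequently, for $g$ and $h$ with $C^1$ components,
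\begin{equation}\label{eq:dual}
[h,s_g]=\langle h,g\rangle,\qquad a_{s_g}=-Jg .
\end{equation}
The operator $\Sigma$ is bounded by mixing, and $J$ is bounded because $|\nabla_g\psi|\le C\|g\|$. By \eqref{eq:dual} and Cauchy--Schwarz, $\|g\|^4\le\langle g,\Sigma g\rangle\langle g,Jg\rangle$, so $J$ has a bounded inverse. For $h=Jg$, \eqref{eq:dual} also gives
\begin{equation}\label{eq:cov}
[h-s_g,h-s_g]=[h-s_g,h]=\langle h,(\Sigma-J^{-1})h\rangle .
\end{equation}

\emph{Step 2: part (i).} The elements $Jg$, where $g$ has polynomial components, form a dense subspace of $\Hil$. Choose an orthonormal basis $h^j=Jg^j$, $j\ge1$, from this subspace. By \eqref{eq:dual}, the $h^j$ have $C^1$ components. Let $\Pi$ be the projection on the span of $h^1,\dots,h^d$, and put $f^j=h^j-s_{g^j}$. By \eqref{eq:cov}, $\Gamma$ is the matrix of $\Pi(\Sigma-J^{-1})\Pi$.

Define $y:\mathcal X^{r+1}\to\Hil$ by $\langle y(x),g\rangle=\nabla_g\psi(x)$. This map is continuous, so its range is compact. We may therefore fix $d$ so large that
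\[
\|\Gamma\|\ge\lambda-\eta\qquad\text{and}\qquad8C_0\|(I-\Pi)y\|_\infty^2\le\eta .
\]
The $j$th component of $W_n-T_n(f)$ is $n^{-1/2}(S_n(g^j)+O(1))$. So (i) follows from \eqref{eq:score}.

\emph{Step 3: part (ii).} We linearize a rank statistic in the manner of \citet{CS}. Let $\hat F_{nk}$ be the empirical distribution function of stream $k$. Let $\hat V_i$ be $V_i$ with each $X_{lk}$ replaced by $\hat F_{nk}(X_{lk})$, and put $\delta_n=\max_k\sup_u|\hat F_{nk}(u)-u|$. For $\varphi=s_{g^j}$, which is $C^2$ and centered, define the $j$th component of $\tilde W_n$ as $-n^{-1/2}\sum_{i\le n-r}\varphi(\hat V_i)$. For $v\in\mathcal X^{r+1}$ and $x=(x_1,\dots,x_K)\in\mathcal X$, put
\[
\omega(v,x)=\sum_{i,k}\partial_{ik}\varphi(v)\big(\ind{x_k\le v_{ik}}-v_{ik}\big)-a_\varphi(x).
\]
This kernel is bounded, and $\E\omega(v,X_1)=\E\omega(V_1,x)=0$ for all $v$ and $x$. Taylor's formula and $a_\varphi=-h^j$ show that the $j$th component of $e_n$ is
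\[
-n^{-3/2}\sum_{i\le n-r}\sum_{l\le n}\omega(V_i,X_l)+O(\sqrt n\,\delta_n^2+n^{-1/2}).
\]
Expand the fourth power of the double sum into terms with eight indices. Suppose that one index is farther than $C\ln n$ from all the others, with $C$ large. By geometric mixing, the corresponding variable can be made independent of the rest at a cost of $O(n^{-8})$ in total variation. Such a term therefore has mean $O(n^{-8})$. In all other terms the indices form at most four clusters, and there are $O(n^4\ln^4n)$ of these terms. Furthermore, \eqref{eq:azuma} at the points $u=l/n$ and a union bound give $\E\delta_n^8=O(n^{-4}\ln^4n)$. Hence $\E|e_n|^4=O(n^{-2}\ln^4n)$. This is summable, which proves \eqref{eq:en}.

\emph{Step 4: part (iii).} Let $Q_\beta$ have independent i.i.d.\ streams with densities $q_k=1+\sum_j\beta_jh_k^j$. Take $\beta=t/\sqrt n$, where $|t|\le2\ln n$. Expanding the logarithm gives
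\[
\ln\frac{\rmd Q_\beta}{\rmd Q_0}(X^n)=t\cdot W_n-\tfrac12t^\top\hat I_nt+O(n^{-1/2}\ln^3n),
\]
where $\hat I_n$ has entries $n^{-1}\sum_{i,k}h_k^j(X_{ik})h_k^{j'}(X_{ik})$ and its mean is the identity. The right-hand side is at most $\frac12|W_n|^2+C+\|\hat I_n-I\|^2\ln^4n$. The last term is $\preceq0$ by Lemma~\ref{lem:max}.

Proposition~\ref{prop:lsi}(i) reads $D_n(Q_\beta)\le\frac2n\E[\|Y_n(\beta)\|^2\mid\F_n]$, where $Y_n(\beta)\in\Hil$ has $k$th component
\[
\sum_i\chi_{X_{ik}}\Big(\frac{\partial_{ik}\ell_n}{q_k(X_{ik})}-\frac{q_k'(X_{ik})}{q_k(X_{ik})^2}\Big).
\]
Expanding in $\beta$, we have $Y_n(\beta)=Y_n+\sum_j\beta_jY_n^j+O(n|\beta|^2)$. The $k$th components of $Y_n$ and $Y_n^j$ are
\[
\sum_i\chi_{X_{ik}}\partial_{ik}\ell_n
\qquad\text{and}\qquad
-\sum_i\chi_{X_{ik}}\big(h_k^j(X_{ik})\partial_{ik}\ell_n+(h_k^j)'(X_{ik})\big).
\]
Up to bounded terms, both are sums of a fixed bounded $\Hil$-valued function of $V_i$; for $Y_n$ this function is $y$. Uniformity of the marginals implies $\E[\partial_{ik}\ell_n\mid X_{ik}]=0$. Also, $\int_0^1\chi_u\,(h_k^j)'(u)\,\rmd u=-h_k^j$. Hence $\E Y_n=0$ and $\E Y_n^j=nh^j$. By Lemma~\ref{lem:max},
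\[
\Big\|n^{-1/2}Y_n(\beta)-n^{-1/2}Y_n-\sum_jt_jh^j\Big\|\le\epsilon_n,\qquad\epsilon_n^2\preceq0,
\]
where $\epsilon_n$ does not depend on $t$. Finally, $Y_n=\sqrt nT_n(y)+O(1)$, and $n^{-1/2}\langle Y_n,h^j\rangle$ equals $n^{-1/2}S_n(h^j)$ minus the $j$th component of $W_n$. Therefore
\[
\frac2n\|Y_n(\beta)\|^2\le8|t-W_n|^2+8\|T_n((I-\Pi)y)\|^2+\frac8n\sum_{j\le d}S_n(h^j)^2+8(\epsilon_n+C)^2 .
\]
The sum of the last three terms is $\preceq\eta$, by Lemma~\ref{lem:max}, the choice of $d$, and \eqref{eq:score}.
\end{proofof}

\begin{proofof}{Lemma~\ref{lem:local}, orthogonal case}
Write $h=h^1$, and put
\[
\nabla=-2^{-1/2}\sum_ix_i\partial_i,\qquad s(x)=-2^{-1/2}(1+x\psi'(x)),\qquad S_n=\sum_{i\le n}s(X_i),\qquad v_n=|X^n|^2/n .
\]
The functions $s$, $\nabla s$ and $\nabla\nabla s$ are $O(1+x^2)$, and hence regular. Integration by parts in the logarithm of the radius gives $\E[\Phi S_n\mid\F_n]=-\E[\nabla\Phi\mid\F_n]$ for every $C^1$ function $\Phi$ such that $\Phi$, $\nabla\Phi$ and $\Phi S_n$ are integrable. With $n=1$ this yields $\E s=0$, $\E[hs]=1$ and $\E\nabla s=-\E s^2=-J$. So $J>0$, and $f=h-s/J$ satisfies
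\begin{equation}\label{eq:covo}
[f,f]=[f,h]=\Sigma-J^{-1}.
\end{equation}
With $\Phi=S_n$ it yields $\E[S_\tau^2/\tau]\le C(1+\E\sup_nv_n)$. This is finite by Doob's inequality, since $v_n$ is a square-integrable reverse martingale. As $W_n-T_n(f)=S_n/(J\sqrt n)$, part (i) follows.

Let $\tilde W_n=-J^{-1}n^{-1/2}\sum_is(X_i/\sqrt{v_n})$, which is $\F_n$-measurable. For $|u|\le1$,
\[
s(xe^{-u/\sqrt2})=s(x)+u\nabla s(x)+O(u^2(1+x^2)).
\]
On $\{|W_n|\le\ln n\}$ and for large $n$, we apply this with $u=2^{-1/2}\ln v_n=W_n/\sqrt n+O(n^{-1}\ln^2n)$. The result is $|e_n|\le Cn^{-1/2}(1+|T_n(\nabla s)|)\ln^2n$. The law of the iterated logarithm and Lemma~\ref{lem:max} now give \eqref{eq:en}.

For (iii), let $Q_\beta$ be i.i.d.\ $N(0,\sigma^2)$ with $\sigma^{-2}=1-\sqrt2\beta$, and take $\beta=t/\sqrt n$. Its log-likelihood ratio to $Q_0$ is $tW_n-t^2/2+O(n^{-1/2}\ln^3n)\le\frac12W_n^2+C$. Proposition~\ref{prop:lsi}(ii) bounds $D_n(Q_\beta)$ by the conditional mean of
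\[
\sigma^2\big(W_n-tv_n-S_n/\sqrt n\big)^2/v_n .
\]
On $\{v_n\ge1/2\}$ this is at most $C((t-W_n)^2+S_n^2/n+n^{-1}W_n^2\ln^2n)$, because $v_n=1+\sqrt{2/n}\,W_n$. The last two terms are $\preceq0$. On $\{v_n<1/2\}$ it is at most $\frac12\sigma^2|\grad\ln L_n^{Q_\beta}|^2\le Cn$, by Cauchy--Schwarz and $|\psi'(x)|\le C(1+|x|)$. Since $P(v_n<1/2)\le e^{-cn}$, this contribution is $\preceq0$ as well.
\end{proofof}

\subsection{Proof of Proposition~\ref{prop:lambda}}

\begin{proofof}{Proposition~\ref{prop:lambda}}
Boundedness was shown at the start of the two preceding proofs, and semidefiniteness follows from \eqref{eq:cov} and \eqref{eq:covo}. By \eqref{eq:pivot}, (b) implies (c).

Suppose (c). Then $\hat W_n$ and $W_n$ are independent. By Lemma~\ref{lem:local}(ii) and the central limit theorem, they converge jointly to a Gaussian vector, whose cross-covariance is $\Gamma$ by \eqref{eq:cov} or \eqref{eq:covo}. So $\Gamma=0$ for every $\eta$, which is (a).

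Suppose (a). In the orthogonal case, $s=Jh$. Evaluating at $x=0$ gives $J=1$, and then $\psi'(x)=-x$, so $P=Q_0$.

In the permutation case, let $g$ have polynomial components. The martingale in \eqref{eq:gordin} vanishes for $f=Jg-s_g$. Hence $S_n(g)-\sum_i(Jg)(X_i)$ depends only on the first $r$ and the last $r$ observations. Let $r<i\le n-r$ and $(i',k')\ne(i,k)$, and put $\zeta=\partial_{i'k'}\partial_{ik}\ell_n$. Differentiating first in $x_{ik}$ and then in $x_{i'k'}$ gives
\[
\nabla_g\zeta+\big(g_k(x_{ik})+g_{k'}(x_{i'k'})\big)\zeta=0 .
\]
Fix an interior point with distinct coordinates. By Hermite interpolation we can choose $g$ so that the vector field $\nabla_g$ vanishes at this point and the bracket equals one. So $\zeta=0$ there, and by continuity everywhere. Thus $\partial_{ik}\ell_n$ is a function of $x_{ik}$ alone, and it vanishes because $\E[\partial_{ik}\ell_n\mid X_{ik}]=0$. It follows that $X_{r+1},\dots,X_{n-r}$ are i.i.d.\ uniform on $\mathcal X$. By stationarity, $P=Q_0$.
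\end{proofof}

\subsection{Proof of Theorem~\ref{thm:size}}

\begin{proofof}{Theorem~\ref{thm:size}}
Put $b=\ln(1/\alpha)$, and let $\ell_n=\ln L_n^{Q_0}$ and $Y_n$ be as in the proof of Lemma~\ref{lem:local}. The number $\rho$ is the mean divergence of the transition density from the uniform density, so it is positive. By \eqref{eq:gordin} and optional stopping, every integrable stopping time $T\ge1$ of the full filtration satisfies
\begin{equation}\label{eq:wald}
|\E\ell_T-\rho\,\E T|\le C,\qquad\E\|Y_T\|^2\le C\,\E T .
\end{equation}
If also $Q_0(T<\infty)\le\alpha$, then $\E\ell_T\ge-\ln\E e^{-\ell_T}\ge b$. This proves the last assertion.

Next we control the overshoot by showing that
\begin{equation}\label{eq:over}
\E\sup_nM_{n+1}/M_n<\infty .
\end{equation}
Let $Y_n^*$ be the supremum of the absolute values of the components of $Y_n$, and let $A_n=\{Y_n^*>n/2\}$. We always have $Y_n^*\le Cn$. The oscillation of a component over an interval is at most $C$ times the number of points of that stream in the interval. Apply \eqref{eq:azuma} to the values of the components on a fixed fine grid, and to the counts in the cells of this grid. This gives $P(A_n)\le Ce^{-cn}$.

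Fix a stream and one of its $n+1$ gaps. Let $\delta$ be the length of this gap, and let $Y$ be the value on it of the corresponding component of $Y_n$. Condition on $\F_n$, on the other streams, and on the ratios between the other gaps. Then $\delta$ has density proportional to $(1-\delta)^{n-1}e^{\ell_n}$, and $\partial\ell_n/\partial\delta=Y/(1-\delta)$. For $m\ge1$, the derivative of $\delta^m(1-\delta)^ne^{\ell_n}$ integrates to zero over $(0,1)$. Writing $\E_n=\E[\,\cdot\mid\F_n]$, we obtain
\[
n\,\E_n\delta^m\le m\,\E_n\delta^{m-1}+\E_n[\delta^mY]\le m\,\E_n\delta^{m-1}+\frac n2\,\E_n\delta^m+Cn\,P(A_n\mid\F_n).
\]
By induction on $m$, $\E_n(n\delta)^K\le C+Cn^KP(A_n\mid\F_n)$, uniformly over streams and gaps. The ratio $M_{n+1}/M_n$ is $(n+1)^K$ times the conditional probability, given $\F_n$, of the $K$-tuple of gaps into which $X_{n+1}$ falls. For any tuple of gaps, this probability is at most $C\,\E_n\prod_k\delta_k\le C\sum_k\E_n\delta_k^K$, since the transition density is bounded. Hence $M_{n+1}/M_n\le C+Cn^KP(A_n\mid\F_n)$. As $\sum_nn^KP(A_n)<\infty$, \eqref{eq:over} follows.

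Since $M_n\le e^{Cn}$, we have $\tau_\alpha\ge c(1+b)$. Let $\tau=\min\{\tau_\alpha,m\}$ for an integer $m\ge c(1+b)$. By \eqref{eq:over}, $\E\ln M_\tau\le b+C$. By Proposition~\ref{prop:lsi}(i) and \eqref{eq:wald},
\begin{equation}\label{eq:Dtau}
\E D_\tau(Q_0)\le2\,\E[\|Y_\tau\|^2/\tau]\le\frac{C\,\E\tau}{1+b}.
\end{equation}
Therefore
\[
\rho\,\E\tau-C\le\E\ell_\tau=\E\ln M_\tau+\E D_\tau(Q_0)\le b+C+\frac{C\,\E\tau}{1+b}.
\]
For large $b$ this gives $\E\tau\le b/\rho+C$. Letting $m\to\infty$ gives the same bound for $\tau_\alpha$, and it extends to the remaining $b$ because $\tau_\alpha$ is monotone in $b$. Finally, \eqref{eq:Dtau} now applies to $\tau_\alpha$ itself, and Proposition~\ref{prop:general}(i) gives $\Delta_{\tau_\alpha}\le C$.
\end{proofof}

\end{document}
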